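# A Short and Sharp Guarantee for Conservative Offline Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Self-Play (CSP) adapts a policy to a target agent known only through recorded behavior. Its main guarantee, Theorem 4.8 of Wu et al. (NeurIPS 2023), bounds the loss from relaxing dataset consistency to a KL constraint of radius $\delta$, and is derived from the trust region improvement theorem. This paper gives a direct proof of near-optimality that sums one Bellman inequality along a trajectory. The published error term is false for small $\delta$, as we show with a five-state game, so it has to be changed. Under the same hypotheses, we prove that the loss is at most $C_\gamma R_M\sqrt{2\delta}$, where $R_M$ bounds the return and $C_\gamma\le(1-\gamma)^{-1/2}$ is explicit. This implies the published inequality whenever $\delta\ge\frac12(1-\gamma)^{3/2}$. The constant $C_\gamma$ is optimal for every discount factor $\gamma$.

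## 1 Introduction

An agent preparing to face another player often has a simulator and a record of that player's games, but no chance to practice against the player. Wu et al. [1] formalize this situation as **offline policy adaptation**. They propose to maximize the worst-case return over all opponent models that agree with the target on the dataset. Their algorithm CSP asks only for agreement up to KL divergence $\delta$. Their main theorem states that the relaxation lowers the worst-case return by at most

$$R_M\sqrt{2\delta}\left(1+2\gamma\delta H^2\right),\qquad H=\frac1{1-\gamma}. \tag{1}$$

Their proof imports the trust region theorem [2], which itself rests on a performance difference identity and a coupling or perturbation argument. It then adds a lemma on joint policies and an estimate of the expected advantage.

**The bound (1) cannot be proved as printed.** In inequality (16) of [1], a sum against the discounted visitation frequency is bounded as if that frequency had total mass $1$, but its mass is $H$. With this step repaired, the argument gives

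$$R_M\sqrt{2\delta}\left(H+2\gamma\delta H^2\right). \tag{2}$$

Section 5 shows that the statement (1), and not only its proof, is incorrect.

In this paper, we prove the guarantee with the error term

$$C_\gamma R_M\sqrt{2\delta},\qquad C_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\sqrt{t+1}\le\sqrt H. \tag{3}$$

The proof uses only the Bellman, Jensen and Pinsker inequalities. It needs no trust region theorem, advantage function or visitation frequency, and it produces no second-order remainder. The bound (3) improves on (2) for all $\delta>0$, and its constant cannot be lowered. It also yields (1) for all $\delta$ above an explicit threshold, which is asymptotically exact as $\gamma\to1$.

## 2 Related Work

**Offline policy adaptation.** The problem and both objectives are due to Wu et al. [1]. We keep their reduction, which compares a relaxed opponent model with a consistent model that agrees with it outside the dataset. We replace the estimate behind that reduction, their Theorem 4.7. We know of no other proof or earlier correction of their theorem.

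**Simulation lemmas.** Bounds on the change in value under a perturbation go back at least to Kearns and Singh [3]. Xu et al. [4] give a KL version for imitation learning. Lobel and Parr [5] obtain the tight total variation version by summing the distributional drift over time. Controlling that drift by the KL chain rule and Pinsker's inequality is standard: see Li et al. [6], and Moulin and Neu [7] for a KL bound on occupancy measures. This technique already gives (3) if every reward has magnitude at most $(1-\gamma)R_M$. The setting of [1] bounds only the return, so one reward may be of order $R_M$, and a direct application then loses a factor of order $H$. Our proof removes this loss.

**Potentials and lower bounds.** Our telescoping term is in the spirit of potential-based reward shaping [8] and of Burkholder's method for martingale inequalities [9]. The counterexample uses a slow self-loop, a device familiar from sample complexity lower bounds [10]. The optimality proof uses a discrete-time version of the parabolic Azéma martingale [11].

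## 3 Preliminary

We work in the discrete setting of [1]: a fully observable two-player game with finite or countable state and action sets, transition kernel $P$, and discount factor $\gamma\in(0,1)$. At state $s$, player 1 draws $a\sim\pi(\cdot|s)$ and player 2 independently draws $b\sim\mu(\cdot|s)$. Player 1's mean reward is $r(s,a,b)$. Its value functions are $V^{\pi,\mu}$ and $Q^{\pi,\mu}$, and its return from the initial distribution is $J(\pi,\mu)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t,b_t)$.

As in [1], $R_M$ is the largest magnitude of return that player 1 can obtain. We use only the consequence drawn there, that $|Q^{\pi,\mu}|\le R_M$ for all $\pi,\mu$. It follows that $|V^{\pi,\mu}|\le R_M$ and that $r=Q^{\pi,\mu}-\gamma PV^{\pi,\mu}$ is bounded.

Let $\pi_B$ be the target's policy and $D$ the set of states in the dataset. For $\delta\ge0$, define

$$\mathcal C_\delta=\{\mu: D_{\rm KL}(\pi_B(\cdot|s)\,\|\,\mu(\cdot|s))\le\delta\ \text{ for all } s\in D\},\qquad f_\delta(\pi)=\inf_{\mu\in\mathcal C_\delta}J(\pi,\mu).$$

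Thus $\mathcal C_0$ is the set of dataset consistent policies. As in the proof in [1], consistency means that the whole action distribution agrees with $\pi_B$ at each dataset state.

Besides Jensen's inequality, we use two textbook facts.

- **Bellman's inequality** [12, Chapter 6]. In a discrete discounted MDP with bounded rewards, the optimal value $V^*$ is the supremum of the values of deterministic stationary policies. It satisfies $r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^*(s')\le V^*(s)$ for all $s,a$.
- **Pinsker's inequality** [13]. Probability distributions $p,q$ satisfy $\|p-q\|_1\le\sqrt{2D_{\rm KL}(p\|q)}$, with natural logarithms.

Finally, $C_\gamma=\mathbb E\sqrt T$ for a geometric variable $T\in\{1,2,\dots\}$ of mean $H$. Hence $1<C_\gamma\le\sqrt H$.

## 4 Near-Optimality of Constrained Self-Play

Section 4.1 bounds the effect of changing the opponent model. Section 4.2 deduces the guarantee for CSP, and Section 4.3 shows that it is sharp. The proofs are in Appendix A.

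### 4.1 Return Gap between Opponent Models

**Theorem 4.1.** *Let $\alpha,\mu$ be policies of player 2 with $D_{\rm KL}(\alpha(\cdot|s)\|\mu(\cdot|s))\le\delta$ at every state. Then, for every $\pi$,*

$$J(\pi,\alpha)-J(\pi,\mu)\le C_\gamma R_M\sqrt{2\delta}.$$

The idea is to write the gap as $\sum_t\gamma^t\,\mathbb E[Z_{t+1}r_t]$, where $1+Z_t$ is the likelihood ratio of the first $t$ moves. Bellman's inequality shows that, up to a telescoping term, each reward may be treated as if its magnitude were at most $(1-\gamma)R_M$. Pinsker's inequality then bounds $\mathbb E|Z_{t+1}|$.

### 4.2 The Guarantee

**Theorem 4.2 (main theorem).** *Let $\pi^*$ maximize $f_0$, the conservative objective, and let $\tilde\pi$ maximize $f_\delta$, the CSP objective. Then*

$$f_0(\pi^*)\ \ge\ f_0(\tilde\pi)\ \ge\ f_0(\pi^*)-C_\gamma R_M\sqrt{2\delta}.$$

We call $f_0(\pi^*)-f_0(\tilde\pi)$ the *loss*. Comparing constants relates the theorem to the bounds of [1].

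**Corollary 4.3.** *The loss is at most (2) for every $\delta\ge0$. It is at most the published bound (1) whenever*

$$\delta\ge\delta_0(\gamma):=\frac{C_\gamma-1}{2\gamma H^2}.$$

*Moreover, $\delta_0(\gamma)\le\frac12(1-\gamma)^{3/2}$.*

For $\gamma=0.99$, the value used in the benchmark experiments of [1], the published inequality therefore holds for all $\delta\ge0.0005$.

### 4.3 Sharpness

The next result is not used in the proof of the main theorem. It shows that the change of error term is forced. For $\delta>0$, let $W(\gamma,\delta)$ be the supremum of the loss over all targets, datasets and finite games with rewards in $[-(1-\gamma),1-\gamma]$. Every trajectory of such a game has discounted return in $[-1,1]$, so $R_M\le1$.

**Theorem 4.4.** *As $\delta H\to0$, uniformly in $\gamma$,*

$$\frac{W(\gamma,\delta)}{C_\gamma\sqrt{2\delta}}\to1.$$

*In particular:*

1. *For each $\gamma$, the constant $C_\gamma$ is optimal, and (1) fails for all sufficiently small $\delta>0$.*
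2. *For each $\eta\in(0,1)$ and all $\gamma$ sufficiently close to $1$, (1) fails for every $0<\delta\le(1-\eta)\delta_0(\gamma)$.*

## 5 Didactic Example

This section gives a counterexample to (1) that can be checked by hand. Take $\gamma=0.99$ and $\delta=7.2\times10^{-5}$.

The game has five states. The states *win*, *lose* and *safe* are absorbing, with per-step rewards $0.01$, $-0.01$ and $-0.0004$. Their values are $1$, $-1$ and $-0.04$. At *start*, player 1 moves to *safe* or *risk*. At *risk*, player 2 moves to *win*, moves to *lose*, or stays. All other rewards are zero, so $R_M=1$. The dataset covers all states and actions, and $\pi_B(\cdot|\textit{risk})=(0.005,\,0.005,\,0.99)$.

**Exact consistency.** Against $\pi_B$, the state *risk* has value $0$ by symmetry. Thus $\pi^*$ chooses *risk*, and $f_0(\pi^*)=0$.

**Relaxed consistency.** Let $\mu(\cdot|\textit{risk})=(0.0045,\,0.0055,\,0.99)$. This model belongs to $\mathcal C_\delta$, since the divergence is $0.005\log(100/99)\le0.005/99<\delta$. Against it, the value $v$ of *risk* solves $v=0.99(-0.001+0.99v)$, so

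$$v=-\frac{0.00099}{0.0199}<-0.049.$$

Hence $\tilde\pi$ chooses *safe* with probability one.

The loss is $0.99\times0.04=0.0396$, whereas (1) equals $0.012\times2.4256<0.0292$. This contradicts Theorem 4.8 of [1]. The pair $\pi_B,\mu$ also contradicts their Theorem 4.7.

## 6 Conclusion

The near-optimality of CSP follows from one Bellman inequality, weighted by a likelihood ratio and summed over time. The resulting bound has the optimal constant for every discount factor. It confirms the conclusion of Wu et al. that the loss is $O(\sqrt\delta)$ for fixed $\gamma$, and corrects its dependence on the horizon.

Like the original theorem, ours concerns exact maximizers of the two objectives and does not show that self-play training finds them. We determine the range of validity of (1) only asymptotically, not exactly for each fixed $\gamma$.

## A Proof

### Proof of Theorem 4.1

*Proof.* For real $z$, define

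$$\Phi(s,z)=R_M|z|-\sup_{\pi',\mu'}zV^{\pi',\mu'}(s).$$

Then $0\le\Phi(s,z)\le2R_M|z|$. As a function of $z$, it is a nonnegative combination of $\max(z,0)$ and $\max(-z,0)$, so it is convex. The supremum is the optimal value of the MDP with joint actions $(a,b)$ and reward $zr$. Bellman's inequality for that MDP reads

$$z\,r(s,a,b)\le(1-\gamma)R_M|z|+\gamma\sum_{s'}P(s'|s,a,b)\,\Phi(s',z)-\Phi(s,z). \tag{4}$$

Let $\mathbb E$ denote expectation under $(\pi,\mu)$. Write $r_t=r(s_t,a_t,b_t)$ and

$$Z_t=\prod_{k<t}\frac{\alpha(b_k|s_k)}{\mu(b_k|s_k)}-1.$$

Finite divergence gives $\alpha(\cdot|s)\ll\mu(\cdot|s)$. So $1+Z_t$ is the likelihood ratio of the history $h_t=(s_0,a_0,b_0,\dots,s_t)$ under $(\pi,\alpha)$ relative to $(\pi,\mu)$. In particular, $\mathbb E[Z_{t+1}|h_t]=Z_t$ and $\mathbb E|Z_t|\le2$. Under $(\pi,\alpha)$, the variable $\log(1+Z_t)$ is a sum of $t$ terms, each of mean at most $\delta$. Pinsker's inequality therefore gives $\mathbb E|Z_t|\le\sqrt{2t\delta}$.

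Apply (4) at $(s_t,a_t,b_t)$ with $z=Z_{t+1}$, which is determined before $s_{t+1}$ is drawn. By Jensen's inequality conditional on $h_t$, we have $\mathbb E\,\Phi(s_t,Z_{t+1})\ge\mathbb E\,\Phi(s_t,Z_t)$. Thus

$$\mathbb E[Z_{t+1}r_t]\le(1-\gamma)R_M\sqrt{2(t+1)\delta}+\gamma\,\mathbb E\,\Phi(s_{t+1},Z_{t+1})-\mathbb E\,\Phi(s_t,Z_t).$$

Multiply by $\gamma^t$ and sum. The $\Phi$ terms telescope to zero, because $Z_0=0$ and $0\le\mathbb E\,\Phi(s_t,Z_t)\le4R_M$. Hence

$$J(\pi,\alpha)-J(\pi,\mu)=\sum_{t\ge0}\gamma^t\,\mathbb E[Z_{t+1}r_t]\le C_\gamma R_M\sqrt{2\delta}.\qquad\square$$

### Proof of Theorem 4.2

*Proof.* Put $\varepsilon=C_\gamma R_M\sqrt{2\delta}$. Given $\mu\in\mathcal C_\delta$, let $\alpha$ equal $\pi_B$ on $D$ and $\mu$ elsewhere. Then $\alpha\in\mathcal C_0$, and Theorem 4.1 gives $J(\pi^*,\mu)\ge J(\pi^*,\alpha)-\varepsilon\ge f_0(\pi^*)-\varepsilon$. Taking the infimum over $\mu$ and using $\mathcal C_0\subseteq\mathcal C_\delta$, we obtain

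$$f_0(\pi^*)\ge f_0(\tilde\pi)\ge f_\delta(\tilde\pi)\ge f_\delta(\pi^*)\ge f_0(\pi^*)-\varepsilon.\qquad\square$$

This completes the proof of the main theorem. The remaining proofs only compare it with (1) and (2) and establish its sharpness.

### Proof of Corollary 4.3

*Proof.* The first claim follows from $C_\gamma\le H$. The condition $\delta\ge\delta_0$ is equivalent to $C_\gamma\le1+2\gamma\delta H^2$, which gives the second. Finally, $\gamma H=H-1$, so

$$\delta_0\le\frac{\sqrt H-1}{2H(H-1)}=\frac1{2H(\sqrt H+1)}\le\frac12H^{-3/2}.\qquad\square$$

### Proof of Theorem 4.4

*Proof.* Theorem 4.2 bounds the ratio by $1$. For the lower bound, fix $n\ge1$ and set

$$\theta=\frac{\sqrt{2\delta}}{1+\sqrt{2\delta n}},\qquad c_n=(1-\gamma)\sum_{t<n}\gamma^t\sqrt{t+1}.$$

Choose any $g\in(0,\theta c_n)$. Note that $g<\theta\sqrt n<1$.

*The game.* The states are the pairs $(t,x)$ with $0\le t\le n$ and $x=\pm\sqrt t$, together with an absorbing exit state. Play starts at $(0,0)$. At $(t,x)$ with $t<n$, player 2 picks $y=\pm\sqrt{t+1}$. The reward is $(1-\gamma)\operatorname{sgn}y$ and the next state is $(t+1,y)$. States with $t=n$ are absorbing with reward $0$.

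Player 1's only decision is at $(0,0)$, where it may override the move and exit. It then receives $-(1-\gamma)g$ at that step and every later one, for a return of $-g$. The dataset covers all states and actions.

*The two opponent models.* Let

$$\pi_B(y|t,x)=\frac12\Big(1+\frac xy\Big),\qquad \mu(y|t,x)=\pi_B(y|t,x)\,\frac{1-\theta y}{1-\theta x}.$$

Under $\pi_B$, the choice $y$ has mean $x$ and variance $(t+1)-t=1$. In particular, $\mu$ is a policy. The function $\psi(u)=-\log(1-\theta u)$ satisfies $\psi''\le\theta^2/(1-\theta\sqrt n)^2=2\delta$ on $[-\sqrt n,\sqrt n]$. By Taylor's theorem,

$$D_{\rm KL}(\pi_B(\cdot|t,x)\,\|\,\mu(\cdot|t,x))=\mathbb E_{y\sim\pi_B}[\psi(y)-\psi(x)]\le\delta,$$

so $\mu\in\mathcal C_\delta$.

*The loss.* Suppose that player 1 does not exit, and let $(t,x_t)$ be the state at time $t\le n$. Under $\pi_B$, the variable $x_t$ is symmetric, so the return is $0$. The likelihood ratio of $\mu$ to $\pi_B$ over $t$ moves telescopes to $1-\theta x_t$. Hence $\operatorname{sgn}x_t$ has mean $-\theta\sqrt t$ under $\mu$, and the return against $\mu$ is $-\theta c_n<-g$.

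It follows that $\pi^*$ never exits and $\tilde\pi$ always exits, so the loss is $g$. Letting $g\uparrow\theta c_n$ gives $W(\gamma,\delta)\ge\theta c_n$.

*The limit.* For the geometric variable $T$ of Section 3,

$$C_\gamma-c_n=\gamma^n\,\mathbb E\sqrt{n+T}\le\gamma^n\sqrt{n+H}.$$

Hölder's inequality gives $C_\gamma^2\ge(\mathbb ET)^3/\mathbb ET^2=H/(1+\gamma)\ge H/2$. Take $n=\lceil kH\rceil$ with $k\ge1$, so that $\gamma^n\le e^{-k}$ and $n\le(k+1)H$. Then

$$\frac{W(\gamma,\delta)}{C_\gamma\sqrt{2\delta}}\ge\frac{1-e^{-k}\sqrt{2(k+2)}}{1+\sqrt{2(k+1)\delta H}}.$$

Letting $\delta H\to0$ and then $k\to\infty$ proves the limit, and with it the optimality of $C_\gamma$.

*Failure of (1).* If (1) held for all games at $(\gamma,\delta)$, the ratio above would be at most $(1+2\gamma\delta H^2)/C_\gamma$. For fixed $\gamma$, this quantity tends to $1/C_\gamma<1$ as $\delta\to0$, which proves claim 1.

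For $0<\delta\le(1-\eta)\delta_0$, the same quantity is at most $1-\eta+\eta/C_\gamma$, which tends to $1-\eta$ as $\gamma\to1$. Throughout this range $\delta H\le\frac12\sqrt{1-\gamma}$, so the ratio tends uniformly to $1$. This proves claim 2. $\square$
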